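\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Sharp Student and Fisher bounds in Hilbert spaces]{Sharp Student and Fisher bounds for Gaussian linear models in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We improve Tappe's confidence intervals and tests for the mean of a Gaussian random variable in a Hilbert space with unknown variance. We remove all invariance assumptions on the subspaces, so that estimator and residual may be dependent, and we remove the finite rank assumption from the test. For the intervals we find the exact worst-case coverage in terms of the effective rank of the residual covariance. For the test we prove a Fisher bound with real degrees of freedom. At levels $\alpha\le0.1$ both critical values are strictly smaller than Tappe's, except when his procedures are the classical exact ones.
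\end{abstract}
\maketitle

\section{Introduction}

This paper deals with inference about the mean of an observation
\begin{align}\label{model}
Y=\zeta+\sigma\epsilon,\qquad \epsilon\sim{\rm N}(0,Q),
\end{align}
in a separable Hilbert space $H$. The mean $\zeta$ lies in a closed subspace $U$, and $\sigma>0$ is unknown. Tappe \cite[Thms. 8.1, 9.1]{Tappe} gave a confidence interval for $\la b,\zeta\ra$ and a test for $\zeta\in U_0\subset U$. He assumes that the subspaces are $Q$-invariant and, for the test, that $Q(\Pi_U-\Pi_{U_0})$ has finite rank. His degrees of freedom are the multiplicity $n$ of the largest eigenvalue $\lambda$ of the residual covariance.

We keep his statistics and drop these assumptions. Let $\tau$ be the trace of the residual covariance, and let $\nu=\tau/\lambda\ge n$ be its effective rank. Theorem \ref{thm-ci} determines, at every level, the smallest valid critical value for the interval that depends only on $\nu$. For $\alpha\le0.1$ it satisfies
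\begin{align}\label{chain}
c_{\nu,\alpha}\le t_{\nu,1-\frac\alpha2}\le\sqrt{\frac{\tau}{\lambda n}}\;t_{n,1-\frac\alpha2}.
\end{align}
The last term is Tappe's constant, and the second inequality is strict unless $\nu=n$. In his Wiener process example, the $95\%$ constant falls from about $14.0$ to about $4.9$. Theorem \ref{thm-test} bounds the tail of the test statistic by the largest of the ${\rm F}_{k,\nu}$ tails, where $k$ runs from the effective rank to the rank of the numerator.

The closest earlier result we know is H\'ajek's inequality \cite{Hajek}. It requires independence of numerator and denominator, and under invariance it yields the Student bound with $\lfloor\nu\rfloor$ degrees of freedom. Dependent Student ratios have been bounded in particular models, such as the heteroscedastic one-sample problem \cite{BS} and the cluster jackknife, for which Hansen \cite{Hansen} has a Cauchy bound. Extremal tails of a single nonnegative quadratic form are studied in \cite{BDHP,SB,RS}. Hallman \cite{Hallman} treats that problem under an effective rank constraint and leaves the precise start of the tail region as a conjecture. For ratios, Box \cite{Box} gives an approximate Fisher law, and exact probabilities can be computed when all eigenvalues are known \cite{Imhof}.

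The difficulty is that, without invariance, the positive and negative parts of the relevant quadratic form partly cancel, and this can increase the error probability (Remark \ref{rem-dep}). We maximize that probability over signed combinations of Gamma variables. Differentiating in the coefficients and using unimodality is the method of \cite{SB,RS}, and the relaxation to arbitrary shape parameters appears in \cite{Hallman}. What we add is the proof that, beyond an explicit threshold, a maximizer has one term of each sign and no cancellation.

Section \ref{sec-model} fixes the notation. Section \ref{sec-ci} treats confidence intervals and Section \ref{sec-test} treats tests. Appendix \ref{app-forms} diagonalizes the quadratic forms, Appendix \ref{app-gamma} solves the extremal problem, and Appendix \ref{app-F} contains two facts about the Fisher distribution.

\section{The statistical model}\label{sec-model}

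In this section we collect the quantities on which the procedures depend. Let $Q$ be any nonnegative self-adjoint trace class operator on $H$, and let $U$ be any closed subspace with $\Pi_{U^\perp}Q\Pi_{U^\perp}\ne0$. Here $\Pi_V$ is the orthogonal projection on $V$. We write $\bbp_\vartheta$ for the law of (\ref{model}), where $\vartheta=(\zeta,\sigma)\in U\times(0,\infty)$, and put
\begin{align*}
\tau:=\tr(\Pi_{U^\perp}Q\Pi_{U^\perp}),\qquad
\lambda:=\|\Pi_{U^\perp}Q\Pi_{U^\perp}\|,\qquad
\widehat s^{\,2}(Y):=\frac{\|Y-\Pi_UY\|^2}{\tau}.
\end{align*}
Let $n$ be the multiplicity of the eigenvalue $\lambda$ of $\Pi_{U^\perp}Q\Pi_{U^\perp}$. For invariant $U$ these are the quantities of \cite{Tappe}. Throughout, $\nu$ is a real number with
\begin{align}\label{nu}
1\le\nu\le\tau/\lambda.
\end{align}
Thus a lower bound for the effective rank suffices. Degrees of freedom of $\chi^2$, $t$ and ${\rm F}$ variables may be any positive reals, and an additional index denotes a quantile.

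\section{Confidence intervals without invariance}\label{sec-ci}

In this section we find the best critical value for Tappe's interval. Let $b\in H$ satisfy $v:=\la Q\Pi_Ub,\Pi_Ub\ra>0$. For $c>0$ consider the closed interval
\begin{align*}
I_c(Y):=\la b,\Pi_UY\ra\pm c\,\widehat s(Y)\sqrt v.
\end{align*}
Let $Z,\beta_1,\beta_2,\dots$ be independent and standard normal, and set
\begin{align*}
S_u:=\beta_1^2+\dots+\beta_{\lfloor u\rfloor}^2+(u-\lfloor u\rfloor)\beta_{\lfloor u\rfloor+1}^2,\qquad u\ge0.
\end{align*}
With $y:=\nu/c^2$ we define
\begin{align}\label{Psi}
\Psi_\nu(c):=\sup_{0\le\delta\le\min\{1,y\}}\bbp\big((y-\delta)Z^2>S_{\nu-\delta}\big).
\end{align}

\begin{theorem}\label{thm-ci}
Fix $\nu\ge1$.
\begin{enumerate}
\item[(a)] For each $c>0$, the supremum of $\bbp_\vartheta(\la b,\zeta\ra\notin I_c(Y))$ over all $H,U,Q,b,\vartheta$ satisfying (\ref{nu}) equals $\Psi_\nu(c)$. If $U$ is required to be $Q$-invariant, the supremum equals $\bbp(yZ^2>S_\nu)$.
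\item[(b)] For each $\alpha\in(0,1)$ there is a smallest $c=c_{\nu,\alpha}$ with $\Psi_\nu(c)\le\alpha$. The interval $I_c(Y)$ has confidence level $1-\alpha$ in all these models if and only if $c\ge c_{\nu,\alpha}$.
\item[(c)] For $\alpha\le0.1$ we have $c_{\nu,\alpha}\le t_{\nu,1-\frac\alpha2}$, with equality if $\nu$ is an integer.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The interval misses $\la b,\zeta\ra$ exactly when
\begin{align*}
\frac yv\la\Pi_Ub,\epsilon\ra^2-\frac\nu\tau\|\Pi_{U^\perp}\epsilon\|^2>0.
\end{align*}
Apply Lemma \ref{lem-forms} to this form. The operator $A$ has rank one and trace $y$, while $\|B\|\le1$ and $\tr B=\nu$. If $A-B$ has no positive eigenvalue, the probability is zero. Otherwise it has exactly one, which lies between $y-\|B\|$ and $y$. Write it as $y-\delta$, so that $0\le\delta\le\min\{1,y\}$. The negative eigenvalues $-r_j$ satisfy $r_j\le1$ and $\sum_jr_j=\nu-\delta$. The probability equals
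\begin{align*}
\bbe\Big[\phi\Big(\sum_jr_j\beta_j^2\Big)\Big],\qquad \phi(u):=\bbp((y-\delta)Z^2>u).
\end{align*}
We now use convexity, as in H\'ajek's inequality. The function $\phi$ is convex on $[0,\infty)$, because $Z^2$ has a decreasing density. By Jensen's inequality, merging a tail of $(r_j)$ with sum at most one into a single coefficient does not decrease the expectation. So we may assume that there are finitely many $r_j$. The expectation is a convex function on the polytope $\{0\le r_j\le1,\ \sum_jr_j=\nu-\delta\}$, and at each vertex $\sum_jr_j\beta_j^2$ has the law of $S_{\nu-\delta}$. This proves the upper bound. If $U$ is $Q$-invariant, then $AB=0$, and hence $\delta=0$.

Conversely, fix $\delta$ as in (\ref{Psi}) and put $j:=\lfloor\nu-\delta\rfloor$. In $H=\mathbb R^{j+3}$ let $b$ be the first unit vector, let $U$ be its span, and take
\begin{align*}
\epsilon=\big(Z,\ \sqrt\delta Z,\ \beta_1,\dots,\beta_j,\ \sqrt{\nu-\delta-j}\,\beta_{j+1}\big).
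\end{align*}
Then $v=1$, $\tau=\nu$ and $\lambda\le1$, and the error probability is the one in (\ref{Psi}). For $\delta=0$ the subspace $U$ is $Q$-invariant.

(b) By (a), $\Psi_\nu$ is a supremum of nonincreasing lower semicontinuous functions of $c$, so it has both properties. By (\ref{Psi}) it tends to $1$ as $c\to0$ and to $0$ as $c\to\infty$. This gives (b).

(c) Let $c=t_{\nu,1-\frac\alpha2}$. Lemma \ref{lem-level} gives $c^2\ge e^{2/\nu}$. Apply Proposition \ref{prop-main} to $T=\frac12((y-\delta)Z^2-S_{\nu-\delta})$ with $s=\nu/2$, $z=y/2$ and $\kappa_0=K=1/2$. It yields
\begin{align*}
\Psi_\nu(c)\le\bbp({\rm F}_{1,\nu}>c^2)=\alpha.
\end{align*}
For integer $\nu$ the term $\delta=0$ in (\ref{Psi}) is the two-sided Student tail, so no smaller $c$ is valid.
\end{proof}

\begin{remark}
Let $\nu=\tau/\lambda$. Tappe's constant is the $(1-\alpha)$-quantile of $|Z|\sqrt{\nu/S_n}$. Replacing $S_n$ by the stochastically larger $\chi^2_\nu$ gives the second inequality in (\ref{chain}), strictly if $\nu>n$. Under his invariance assumption, part (a) replaces $S_n$ by $S_\nu$. For $\nu>n$ this shortens his interval at every level $\alpha\in(0,1)$.
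\end{remark}

\begin{remark}\label{rem-dep}
Some restriction on $\alpha$ is needed in (c). For $\nu=2$ and $c=1$, the term $\delta=1$ in (\ref{Psi}) equals $1/2$, whereas the Student tail is $1-1/\sqrt3<1/2$.
\end{remark}

\begin{example}\label{ex-wiener}
Let $\epsilon$ be a Wiener process in $L^2([0,1])$. Its covariance has eigenvalues $(k-\frac12)^{-2}\pi^{-2}$, with eigenvectors $e_k$. For $U={\rm lin}\{e_4\}$, as in \cite[Ex. 5.3]{Tappe}, we have $n=1$ and $\tau/\lambda=\pi^2/8-1/49\approx1.213$. At $\alpha=0.05$ the three constants in (\ref{chain}) are approximately $4.9$, $8.5$ and $14.0$.
\end{example}

\begin{example}
With the same noise, consider a linear drift $Y(t)=\gamma t+\sigma\epsilon(t)$. The span $U$ of $t\mapsto t$ is not $Q$-invariant, so \cite{Tappe} does not apply. The estimator is $\widehat\gamma=3\int_0^1tY(t)\,dt$, and $v=6/5$, $\tau=1/10$. The residual covariance has eigenfunctions $\sin(\omega t)$ and eigenvalues $\omega^{-2}$, where $\tan\omega=\omega>0$. The first root exceeds $4.49$, so $\nu=2$ satisfies (\ref{nu}). Hence for $\alpha\le0.1$ the interval
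\begin{align*}
\widehat\gamma\pm t_{2,1-\frac\alpha2}\Big(12\int_0^1(Y(t)-\widehat\gamma t)^2dt\Big)^{1/2}
\end{align*}
covers $\gamma$ with probability at least $1-\alpha$.
\end{example}

\section{Hypothesis testing}\label{sec-test}

In this section we test $\zeta\in U_0$, where $U_0\subset U$ is any closed subspace. Put $\Pi:=\Pi_U-\Pi_{U_0}$, assume $\Pi Q\Pi\ne0$, and set $\tau_0:=\tr(\Pi Q\Pi)$ and $\mu:=\|\Pi Q\Pi\|$. Let $m\in\mathbb R$ and $M\in\mathbb N\cup\{\infty\}$ satisfy
\begin{align}\label{mM}
1\le m\le\tau_0/\mu,\qquad \operatorname{rank}(\Pi Q\Pi)\le M.
\end{align}
Then $m\le M$. All suprema over $k$ below run through the real numbers with $m\le k\le M$. We define
\begin{align*}
R(Y):=\frac{\|\Pi Y\|^2}{\tau_0\,\widehat s^{\,2}(Y)},\qquad f_\alpha:=\sup_k{\rm F}_{k,\nu,1-\alpha}.
\end{align*}
The number $f_\alpha$ is finite, since ${\rm F}_{k,\nu}$ converges in law to $\nu/\chi^2_\nu$ as $k\to\infty$. We denote this limit by ${\rm F}_{\infty,\nu}$.

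\begin{theorem}\label{thm-test}
Assume (\ref{nu}) and (\ref{mM}).
\begin{enumerate}
\item[(a)] For all $\vartheta\in U_0\times(0,\infty)$ and $x\ge e^{2/\nu}$ we have
\begin{align*}
\bbp_\vartheta(R(Y)\ge x)\le\sup_k\bbp({\rm F}_{k,\nu}\ge x).
\end{align*}
\item[(b)] For $\alpha\le0.1$, rejecting when $R(Y)\ge f_\alpha$ is a test of level $\alpha$.
\item[(c)] If $(1-\frac2\nu){\rm F}_{m,\nu,1-\alpha}\ge1+\frac2m$, then $f_\alpha={\rm F}_{m,\nu,1-\alpha}$. If $\nu\le2$, then $f_\alpha={\rm F}_{M,\nu,1-\alpha}$.
\item[(d)] Suppose that $\nu$ is an integer, and that the supremum defining $f_\alpha$ is attained at an integer or approached as $k\to\infty$. Then no critical value below $f_\alpha$ has level $\alpha$ in all models satisfying (\ref{nu}) and (\ref{mM}).
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=\nu/2$, $z=s/x$ and $\kappa_0=m/2$. Under the hypothesis, $R(Y)\ge x$ is equivalent to $T\ge0$, where
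\begin{align*}
T:=\frac z{\tau_0}\|\Pi\epsilon\|^2-\frac s\tau\|\Pi_{U^\perp}\epsilon\|^2.
\end{align*}
Apply Lemma \ref{lem-forms} to $2T$. In the notation of Appendix \ref{app-gamma}, $T$ has the law of $\sum_ia_iG_{1/2}-\sum_jr_jG_{1/2}$, with at most $M$ positive terms and
\begin{align*}
a_i\le z/\kappa_0,\qquad r_j\le1,\qquad \tfrac12\sum_ia_i\le z,\qquad \bbe[T]=z-s<0.
\end{align*}
In particular $T$ has no atom at zero. If both sums are finite, Proposition \ref{prop-main} gives (a), where we take $K=M/2$, or $K$ sufficiently large if $M=\infty$.

If a sum is infinite, replace its terms beyond the $L$-th by one Gamma variable with the same mean, of scale $z/\kappa_0$ in the first sum and of scale $1$ in the second. Proposition \ref{prop-main} applies to the resulting $T_L$. Since $T_L\to T$ in law, we have $\bbp(T>0)\le\liminf_L\bbp(T_L>0)$, and (a) follows.

Part (b) follows from (a) and Lemma \ref{lem-level}, and part (c) from Lemma \ref{lem-mono}. For (d), take $Q={\rm Id}$ on a Euclidean space with $\dim U^\perp=\nu$ and $\operatorname{rank}\Pi=k$, where $k\in[m,M]$ is an integer. Then $R(Y)\sim{\rm F}_{k,\nu}$ under the hypothesis.
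\end{proof}

\begin{remark}
Take $\nu=\tau/\lambda$, $m=\tau_0/\mu$ and $M=\operatorname{rank}(\Pi Q\Pi)<\infty$. Both Tappe's test and ours reject for large values of $\|\Pi Y\|^2/\|Y-\Pi_UY\|^2$. His threshold is the $(1-\alpha)$-quantile of $\mu\chi^2_M/(\lambda\chi^2_n)$. Ours is the same quantile of $(\tau_0/k)\chi^2_k/(\lambda\chi^2_\nu)$ for a maximizing $k$. As $\tau_0/k\le\mu$, $k\le M$ and $\nu\ge n$, our rejection region contains his. Our threshold is strictly smaller unless $m=M$ and $\nu=n$, in which case both are the classical Fisher threshold.
\end{remark}

\begin{example}
With the noise of Example \ref{ex-wiener}, let $U$ be the closed span of $e_2,e_4,\dots$ and let $U_0={\rm lin}\{e_2\}$. Here $M=\infty$, which \cite{Tappe} excludes. We may take $\nu=\sum_{j\ge0}(4j+1)^{-2}\approx1.075$, and then $f_\alpha=\nu/\chi^2_{\nu,\alpha}$.
\end{example}

\begin{remark}
The optimality statements concern the given statistics under the constraints (\ref{nu}) and (\ref{mM}). Further knowledge of $Q$ can be used by weighting the residual. The proofs of the bounds remain valid with $\|\Lambda Y\|$ in place of $\|Y-\Pi_UY\|$, for any bounded operator $\Lambda$ with $U\subset\ker\Lambda$ and $\Lambda Q\Lambda^*\neq0$, if $\tau$ and $\lambda$ are computed from $\Lambda Q\Lambda^*$. The classical whitening of $N$ residual coordinates is the special case in which $\Lambda Q\Lambda^*$ is a projection of rank $N$, and it gives $\nu=N$.
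\end{remark}

\appendix

\section{Gaussian quadratic forms in Hilbert spaces}\label{app-forms}

This appendix records the standard diagonalization of a difference of two quadratic forms.

\begin{lemma}\label{lem-forms}
Let $\epsilon\sim{\rm N}(0,Q)$, and let $C,D$ be bounded operators from $H$ into Hilbert spaces. Put $A=Q^{1/2}C^*CQ^{1/2}$ and $B=Q^{1/2}D^*DQ^{1/2}$; these have the same nonzero eigenvalues as $CQC^*$ and $DQD^*$. Let $a_i$ and $-r_j$ be the positive and negative eigenvalues of $A-B$. Then $\|C\epsilon\|^2-\|D\epsilon\|^2$ is distributed as the combination of independent $\chi^2_1$ variables with these coefficients. There are at most $\operatorname{rank}A$ numbers $a_i$, and
\begin{align*}
a_i\le\|A\|,\quad r_j\le\|B\|,\quad \sum_ia_i\le\tr A,\quad \sum_ia_i-\sum_jr_j=\tr A-\tr B.
\end{align*}
\end{lemma}

\begin{proof}
Let $(u_k)$ be an orthonormal basis of eigenvectors of the trace class operator $A-B$. The series $\sum_k\beta_kQ^{1/2}u_k$ converges in $L^2$ and has law ${\rm N}(0,Q)$. Inserting it for $\epsilon$ gives the representation. The eigenvalue of $u_k$ lies between $-\la Bu_k,u_k\ra$ and $\la Au_k,u_k\ra$, which gives the three inequalities. The identity is linearity of the trace. Finally, $A$ is injective on the span of the $u_k$ with positive eigenvalue, because $A\ge A-B$.
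\end{proof}

\section{Linear combinations of Gamma random variables}\label{app-gamma}

This appendix solves the extremal problem. We write $G_t$ for a Gamma variable with shape $t$ and scale one, and set $G_0=0$. Its density is $g_t(y)=y^{t-1}e^{-y}/\Gamma(t)$ for $y>0$, and $g_t(y)=0$ for $y\le0$. Gamma variables occurring in the same expression are independent.

Let $T=\sum_id_iG_{t_i}$ be a finite sum with $d_i\ne0$ and $t_i\ge0$, such that $p:=\bbp(T>0)\in(0,1)$. The law of $T$ is self-decomposable, and every self-decomposable law on $\mathbb R$ is unimodal \cite{Yamazato}. Thus $T$ has a density $f$ which is nondecreasing to the left of some point and nonincreasing to its right. For $d\ne0$ put
\begin{align*}
h(d):=\int_0^\infty f(-d\,u)\,e^{-u}\,{\rm d}u,\qquad \bar h(d):=\frac1d\int_0^dh(u)\,{\rm d}u.
\end{align*}
Then $h(d)$ is the density of $T+dG_1$ at zero. Its one-sided limits in $[0,\infty]$ are $h(0+)=f(0-)$ and $h(0-)=f(0+)$.

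\begin{lemma}\label{lem-h}
The function $h$ has these properties.
\begin{enumerate}
\item[(a)] The probability $p$ is continuously differentiable in $(d_i,t_i)$, one-sidedly at $t_i=0$, and
\begin{align}\label{deriv}
\frac{\partial p}{\partial d_i}=t_ih(d_i),\qquad \frac{\partial p}{\partial t_i}=d_i\bar h(d_i),\qquad \sum_id_it_ih(d_i)=0.
\end{align}
\item[(b)] On each half-line, as a function of $|d|$, $h$ is first strictly increasing and then strictly decreasing. The increasing part may be absent.
\item[(c)] Suppose that $\bar h(d)\le h(d)$, or that $\bar h(d)\le\bar h(\varrho d)$ for some $\varrho>1$. Let $h_0$ be the limit of $h$ at zero from the side of $d$. Then for every $d'$ of the opposite sign,
\begin{align*}
\min\{h(d),\bar h(d)\}\ge h_0>h(d').
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The characteristic function $\varphi(\omega)=\prod_i(1-{\rm i}\omega d_i)^{-t_i}$ is $O(|\omega|^{-\gamma})$ for some $\gamma>0$, locally uniformly in the parameters. We may therefore differentiate
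\begin{align*}
p=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(\omega)}\omega\,{\rm d}\omega
\end{align*}
under the integral. The first two formulas follow from Fubini's theorem and
\begin{align*}
h(d)=\frac1\pi\int_0^\infty\operatorname{Re}\frac{\varphi(\omega)}{1-{\rm i}\omega d}\,{\rm d}\omega,\qquad
-\log(1-{\rm i}\omega d)=\int_0^d\frac{{\rm i}\omega}{1-{\rm i}\omega u}\,{\rm d}u.
\end{align*}
The third holds because $p$ is unchanged when all $d_i$ are multiplied by the same positive number.

(b) By symmetry, let $d>0$. The function $h$ is positive and continuous, and $h(d)\le1/d$. For $C>0$ we have
\begin{align*}
h(d)-C=\frac1d\int_0^\infty(f(-u)-C)e^{-u/d}\,{\rm d}u,
\end{align*}
and $f(-u)-C$ changes sign at most twice. The Laplace transform of a nonzero function has no more real zeros than the function has sign changes \cite[Part V, Ch. 1]{PS}. So $h$ takes each value at most twice on $(0,\infty)$, and in particular it is constant on no interval. If $u_1<u_2<u_3$ and $h(u_2)<\min\{h(u_1),h(u_3)\}$, then some value is taken three times, since $h(\infty)=0$. This is impossible, and (b) follows.

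(c) Again let $d>0$. If $h(d)<h_0$, then by (b) we have $h>h(d)$ on $(0,d)$ and $h<h(d)$ on $(d,\infty)$. This contradicts either hypothesis. So $h(d)\ge h_0$, and (b) gives $h\ge h_0$ on $(0,d]$.

If $f$ were nondecreasing on $(-\infty,0)$, we would have $h(d)<f(0-)=h_0$. Hence the mode is negative, and $f\le h_0$ on $(0,\infty)$. As $f$ is integrable and $p>0$, it follows that $h(d')<h_0$ for $d'<0$.
\end{proof}

The next estimate is the one that rules out cancellation.

\begin{lemma}\label{lem-cs}
Suppose $T=N-G_t$, where $t>0$ and $N$ is independent of $G_t$. Then
\begin{gather*}
\bbe[g_t(N)]\le f(0+),\qquad \bbe[Ng_t(N)]=t\,h(-1),\\
\bar h(-1)\le\frac{\sqrt{t+1/2}}{t}\,\bbe\big[\sqrt{N^+}\,g_t(N)\big].
\end{gather*}
\end{lemma}

\begin{proof}
We have $f(u)=\bbe[g_t(N-u)]$ for almost every $u$. Fatou's lemma gives the first claim. The second follows from $h(-1)=\bbe[g_{t+1}(N)]$.

For $y>0$ put $L_y(w):=\int_0^ye^{-uw}(1-u/y)^{t-1}{\rm d}u$. Substituting $r=1/(1+w)$ in $\bar h(-1)=\int_0^1h(-r)\,{\rm d}r$ gives
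\begin{align*}
\bar h(-1)=\int_0^\infty\!\!\int_0^\infty f(u)\frac{e^{-u(1+w)}}{1+w}\,{\rm d}u\,{\rm d}w
=\bbe\Big[g_t(N)\int_0^\infty\frac{L_N(w)}{1+w}\,{\rm d}w;\ N>0\Big].
\end{align*}
Since $\int_0^\infty(1+w)^{-2}{\rm d}w=1$, the Cauchy--Schwarz inequality bounds the square of the last integral, at $N=y$, by
\begin{align*}
\int_0^\infty L_y(w)^2{\rm d}w
&=\int_0^y\!\!\int_0^y\frac{(1-u/y)^{t-1}(1-u'/y)^{t-1}}{u+u'}\,{\rm d}u\,{\rm d}u'\\
&=y\int_0^\infty e^{-t\ell}\int_0^\ell\frac{{\rm d}q}{2-e^{-q}-e^{q-\ell}}\,{\rm d}\ell.
\end{align*}
Here $u=y(1-e^{-q})$ and $u'=y(1-e^{q-\ell})$. With $\rho=\sqrt{1-e^{-\ell}}$, integration in the variable $e^q$ shows that the inner integral equals
\begin{align*}
\frac{\operatorname{artanh}\rho}{\rho}=\sum_{j\ge0}\frac{\rho^{2j}}{2j+1}\le1+\sum_{j\ge1}\frac{\rho^{2j}}{2j}=1+\frac\ell2.
\end{align*}
Thus $\int_0^\infty L_y(w)^2{\rm d}w\le y(t+\frac12)/t^2$, which proves the third claim.
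\end{proof}

\begin{proposition}\label{prop-main}
Let $s>0$, $0<z\le se^{-1/s}$ and $\frac12\le\kappa_0\le K<\infty$. Let
\begin{align*}
T=\sum_ia_iG_{\kappa_i}-\sum_jr_jG_{t_j}
\end{align*}
be a finite sum with $0<r_j\le1$ and
\begin{align}\label{constraints}
0\le a_i\le\frac z{\kappa_0},\qquad \sum_i\kappa_i\le K,\qquad \sum_ia_i\kappa_i\le z,\qquad \bbe[T]=z-s.
\end{align}
Then
\begin{align*}
\bbp(T>0)\le\max_{\kappa_0\le\kappa\le K}\bbp\big({\rm F}_{2\kappa,2s}>s/z\big).
\end{align*}
\end{proposition}

\begin{proof}
Put $\Delta:=s-z>0$. The function $-t\log(1-\Delta/t)=\sum_{j\ge1}\Delta^j/(jt^{j-1})$ decreases in $t>\Delta$, and it is at least $1$ at $t=s$. Hence
\begin{align}\label{small}
\frac{t-\Delta}t\le e^{-1/t}\qquad\text{for }\Delta<t\le s.
\end{align}
After merging terms or adding one of shape zero, exactly one $r_j$ equals $1$. We call its shape $t$. Keep the $r_j$ and the number of terms fixed, and let the $a_i$ and all shapes vary subject to (\ref{constraints}). This parameter set is compact. The law of $T$ depends weakly continuously on the parameters. It has no atom at zero, because it has a density and mean $-\Delta$. So $p=\bbp(T>0)$ is continuous, and we may assume that $T$ maximizes it and that $p>0$. Also $p<1$, as the mean is negative.

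Discard vanishing terms, other than $G_t$, and merge positive terms of equal scale. In each perturbation below, $\theta>0$ is small, (\ref{constraints}) is preserved, and the derivative at $\theta=0$ is read from (\ref{deriv}).

\smallskip
\emph{Step 1: there is only one positive term.} Suppose $a_1<a_2$ both occur. Changing these scales to $a_1+\theta/\kappa_1$ and $a_2-\theta/\kappa_2$ shows that $h(a_1)\le h(a_2)$. By Lemma \ref{lem-h}(b), $h<h(a_1)$ on $(0,a_1)$ and $h\ge h(a_1)$ on $[a_1,a_2]$. Hence $\bar h(a_1)<\bar h(a_2)$. Changing the shapes to $\kappa_1-\theta/a_1$ and $\kappa_2+\theta/a_2$ then increases $p$, a contradiction. We write the positive term as $aG_\kappa$.

\smallskip
\emph{Step 2: the only negative term is $-G_t$.} Let $J$ be the set of remaining indices with $r_j<1$, and suppose $J\neq\emptyset$. For $j\in J$, changing $(t_j,t)$ to $(t_j-\theta/r_j,t+\theta)$ shows that $\bar h(-r_j)\le\bar h(-1)$. Lemma \ref{lem-h}(c), with $h_0=f(0+)$, gives
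\begin{align}\label{step2}
h(-r_j)\ge h_0\quad(j\in J),\qquad \bar h(-1)\ge h_0>h(a)>0.
\end{align}
By the last identity in (\ref{deriv}),
\begin{align*}
t\,h(-1)=a\kappa h(a)-\sum_{j\in J}r_jt_jh(-r_j)\le\Big(a\kappa-\sum_{j\in J}r_jt_j\Big)h_0=(t-\Delta)h_0.
\end{align*}
This forces $t>\Delta$. Also $t\le a\kappa+\Delta\le s$. Lemma \ref{lem-cs}, the Cauchy--Schwarz inequality and (\ref{small}) now yield
\begin{align*}
\bar h(-1)^2\le\frac{t+1/2}{t^2}\,h_0\,t\,h(-1)\le\Big(1+\frac1{2t}\Big)e^{-1/t}h_0^2<h_0^2,
\end{align*}
contrary to (\ref{step2}). Thus $T=aG_\kappa-G_t$ with $t=a\kappa+\Delta$.

\smallskip
\emph{Step 3: we have $a\kappa=z$.} Suppose $w:=a\kappa<z$.

If $\kappa<K$, we can increase $\kappa$ while keeping $a\kappa$ fixed, so $\bar h(a)\le h(a)$. Lemma \ref{lem-h}(c) gives $\bar h(a)>\bar h(-1)$. Changing $(\kappa,t)$ to $(\kappa+\theta/a,t+\theta)$ then increases $p$, a contradiction.

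If $\kappa=K$, then $a<z/\kappa_0$. Changing $(a,t)$ to $(a+\theta/\kappa,t+\theta)$ shows that $h(a)\le\bar h(-1)$. We prove the opposite strict inequality. With $N=aG_\kappa$, (\ref{deriv}) and Lemma \ref{lem-cs} give $w\,h(a)=t\,h(-1)=\bbe[Ng_t(N)]$. Evaluating two Gamma integrals, we find
\begin{align*}
\bigg(\frac{\bbe[\sqrt Ng_t(N)]}{\bbe[Ng_t(N)]}\bigg)^2
=\Big(1+\frac1a\Big)\frac{\Gamma(t+\kappa-\frac12)^2}{\Gamma(t+\kappa)^2}
\le\frac{w+\kappa}{w}\cdot\frac{t+\kappa}{(t+\kappa-\frac12)^2}.
\end{align*}
The inequality is the log-convexity bound $\Gamma(q+1)^2\le\Gamma(q+\frac12)\Gamma(q+\frac32)$ at $q=t+\kappa-\frac12$. Put $u=1/t$. By Lemma \ref{lem-cs}, (\ref{small}) and $\kappa\ge\frac12$,
\begin{align*}
\bigg(\frac{\bar h(-1)}{h(a)}\bigg)^2
&\le\Big(1+\frac u2\Big)\frac wt\cdot\frac{w+\kappa}{t+\kappa-\frac12}\cdot\frac{t+\kappa}{t+\kappa-\frac12}\\
&\le e^{-u}\Big(1+\frac u2\Big)^2\max\Big\{1,\ e^{-u}+\frac u2\Big\}.
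\end{align*}
This is less than one, because $(1+\frac u2)^2<e^u$ and
\begin{align*}
\Big(1+\frac u2\Big)^2\Big(e^{-u}+\frac u2\Big)\le1+\frac u2+\frac{u^2}2+\frac{u^3}8<e^u.
\end{align*}
So this case is impossible too.

\smallskip
We conclude that $T=(z/\kappa)G_\kappa-G_s$, where $\kappa=z/a\in[\kappa_0,K]$. For this variable $p=\bbp({\rm F}_{2\kappa,2s}>s/z)$.
\end{proof}

\section{The Fisher distribution}\label{app-F}

This appendix shows that the threshold $e^{2/\nu}$ is exceeded at the usual levels, and it locates the maximizing $k$ in two cases.

\begin{lemma}\label{lem-level}
For $k\ge1$, $\nu>0$ and $\alpha\le0.1$ we have ${\rm F}_{k,\nu,1-\alpha}\ge e^{2/\nu}$.
\end{lemma}

\begin{proof}
The probability that a ${\rm Beta}(a,a')$ variable exceeds its mean is increasing in $a$ and decreasing in $a'$ \cite{AOW}. For $(a,a')=(k/2,\nu/2)$ this probability is $\bbp({\rm F}_{k,\nu}\ge1)$. Lowering $k$ to $1$ and letting $\nu\to\infty$, we get
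\begin{align*}
\bbp({\rm F}_{k,\nu}\ge1)\ge\bbp(Z^2\ge1)>0.31.
\end{align*}
Rescaling the Gamma integral gives $\bbp(\chi^2_\nu\le u/x)\ge x^{-\nu/2}\,\bbp(\chi^2_\nu\le u)$ for $x\ge1$. Conditioning on the numerator, we obtain $\bbp({\rm F}_{k,\nu}\ge e^{2/\nu})\ge0.31/e>0.1$.
\end{proof}

\begin{lemma}\label{lem-mono}
Let $x>0$. The function $k\mapsto\bbp({\rm F}_{k,\nu}\ge x)$ is decreasing on $[m,\infty)$ if $(1-\frac2\nu)x\ge1+\frac2m$. It is nondecreasing on $(0,\infty)$ if $\nu\le2$.
\end{lemma}

\begin{proof}
Put $\kappa=k/2$, $s=\nu/2$, $a=s/(x\kappa)$ and $T=aG_\kappa-G_s$. By (\ref{deriv}), the derivative of $\bbp(T>0)$ in $\kappa$ is $a(\bar h(a)-h(a))$. By Lemma \ref{lem-h}(b), this is negative whenever $h'(a)>0$. Differentiation of $h$ gives $h'(a)=(I_2-I_1)/a$, where $I_j$ is the density of $aG_{\kappa+j}-G_s$ at zero. A Gamma integral gives
\begin{align*}
\frac{I_2}{I_1}=\frac{\kappa+s}{(\kappa+1)(1+a)},
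\end{align*}
which exceeds one exactly when $(1-\frac2\nu)x>1+\frac2k$. This proves the first claim.

If $\nu\le2$, the distribution function of $G_s$ is concave on $[0,\infty)$. For $\kappa<\kappa'$, realize $G_\kappa$ as a summand of $G_{\kappa'}$, so that $\bbe[G_\kappa/\kappa\mid G_{\kappa'}]=G_{\kappa'}/\kappa'$. Jensen's inequality gives the second claim.
\end{proof}

\end{document}
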